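# Monte Carlo with Exact Randomized Discretizations of Dacorogna–Moser Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

A Dacorogna–Moser flow turns a flux, meaning a vector field that carries an initial measure ν to a target μ, into a sampler for μ. For positive continuously differentiable densities on a compact set, Brown and Rosenthal bound the Wasserstein error of $n$ Euler steps by $C(\delta+1/n)$, where δ is the error in the velocity and $C$ is exponential in its Lipschitz constant. We replace the Euler step by a random upwind step, which also uses one evaluation of the flux but needs known local bounds on the flux and the densities. For a bounded flux and measurable densities bounded above and below on a convex body, the error in every Wasserstein distance is at most $C\delta$ once $n\ge n_0$. Here δ is the uniform error in the flux and the density, and $C$ and $n_0$ are explicit, polynomial and free of derivatives. A second scheme stops at a random time and needs no positivity or compact support. If the density and the flux have unbiased estimates, up to a common unknown constant and with a known integrable local bound, it returns an exact sample in finite expected time. We also show that the exponential constant is necessary for the Euler scheme in Wasserstein distances of order $p>2$, and that in sufficiently high dimension the worst-case cost of the stopped scheme is optimal up to a power of the dimension.

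**Keywords:** Exact simulation; Monte Carlo estimation; Optimal transport; Upwind schemes

## 1 Introduction

Suppose that we can simulate from a probability measure ν on $\mathbb R^d$ with density $g$, and want independent samples from a measure μ with density $f$. Let $b$ satisfy $\operatorname{div}b=g-f$, with no flow through the boundary of the domain. Under suitable regularity, the equation

$$\frac{d}{dt}T_t=v_t(T_t),\qquad v_t=\frac{b}{(1-t)g+tf},\qquad T_0\sim\nu, \tag{1}$$

has $T_t\sim(1-t)\nu+t\mu$ [Dacorogna and Moser, 1990, Santambrogio, 2014].

Brown and Rosenthal [2025] proposed (1) as a Monte Carlo method. They take $f,g$ positive and continuously differentiable on a compact set, and run $n$ Euler steps with a velocity $\hat v_t=\hat b/((1-t)g+t\hat f)$ that is within δ of $v_t$. Their main result, Theorem 3, states that the output law satisfies

$$\mathcal W_p(\hat\mu_n,\mu)\le C(\delta+1/n), \tag{2}$$

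and their Corollary 5 replaces $1/n$ by $1/n^2$ for an improved Euler scheme. They point to three difficulties: $C$ is exponential in the regularity of the densities, the normalizing constant of $f$ must be estimated well, and the denominator in (1) may be small. We know of no later improvement of (2) for these flows.

This article addresses the three difficulties by changing the step. Our step is random, and it uses at most one evaluation of $\hat b$ and no derivatives. It requires a known local upper bound on the quantities being evaluated. The results are as follows.

- **No discretization error.** Take a bounded flux and measurable densities bounded above and below on a convex body. Theorem 3 gives $\mathcal W_\infty(\hat\mu_n,\mu)\le C\delta$ for every $n\ge n_0$, where δ is the uniform error in $\hat b$ and $\hat f$. Both $C$ and $n_0$ are polynomial in the dimension, the geometry of the body and the bounds on the data.
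- **No normalizing constant or lower bound.** Theorem 5 concerns a stopped scheme for any density and flux on $\mathbb R^d$ with an integrable local bound. It is exact when $f$ and $b$ are known, or estimated without bias, up to a common constant. For bounded data on a convex body with $f$ bounded below, Corollary 6 gives $\mathcal W_p\le C(\delta+e^{-n/(pn_0)})$ for $2\le p<\infty$. There $C$ is polynomial and δ is only the uniform error of $\hat v_1$.
- **Lower bounds.** Proposition 7 shows that the constant in (2) must be exponential for the Euler scheme when $p>2$. Proposition 8 shows that, for $d\gtrsim\log n$, no algorithm using $n$ evaluations improves the worst-case total variation bound of Theorem 5 by more than a factor of order $d^{5/2}$.

The closest earlier idea is the exact nonlocalization of Slepčev and Warren [2022, Lemma 4.1]: a suitable convolution of a solution of the continuity equation solves a nonlocal continuity equation. Lemma 2 is an identity of this kind. It has an extra term that undoes the convolution, so that we obtain μ itself, and it respects a convex boundary. Splitting a nonlocal flux by sign is the upwind rule [Esposito et al., 2021]. Markov chains with a prescribed net flow appear in Bierkens [2016], and jump processes with prescribed marginals in Holderrieth et al. [2024]. Our stopping argument adapts the exit frequencies of Lovász and Winkler [1995], and our use of unbiased estimates is in the spirit of Andrieu and Roberts [2009].

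Several related problems have been studied recently. Lee et al. [2026] follow an autonomous flux in continuous time until it reaches a lower-dimensional target. For diffusion models, Chen et al. [2023] obtain polynomial bounds with a stochastic corrector, and Chen et al. [2026] obtain cost polylogarithmic in the accuracy. Both rely on the structure of Gaussian noising. For general rough velocity fields, the error estimates for upwind schemes have order $1/2$ in the mesh size [Schlichting and Seis, 2017].

Like Brown and Rosenthal, we count evaluations of the flux. We do not claim that a good flux is easy to find in high dimensions. Also, when $f/g$ has a known bound, rejection sampling is already exact, and Theorem 3 does not improve on its cost. That theorem settles the discretization error of (1). The cost in Theorem 5 does not involve $f/g$, and it can be moderate even when μ and ν are mutually singular.

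Section 2 discusses fluxes and introduces the step. Section 3 proves the upper bounds. Section 4 gives an example and the lower bounds, and Section 5 concludes.

## 2 Fluxes and a random upwind step

Write λ for Lebesgue measure, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p(\lambda)$ norm and $\mathbb B$ for the unit ball. Integrals with no indicated measure are with respect to λ, and we identify densities with their measures. Let $\mathrm{TV}(\mu,\mu')=\sup_E|\mu(E)-\mu'(E)|$, let $\mathcal W_p$ be the Wasserstein distance of order $p$, and let $\mathcal W_\infty=\lim_{p\to\infty}\mathcal W_p$. A kernel $P$ acts on functions by $P\varphi$ and on measures by $qP$.

Let $\mu=f\lambda$ and ν be probability measures. We call $b\in L^1(\mathbb R^d;\mathbb R^d)$ a *flux from ν to μ* if

$$\int b\cdot\nabla\varphi=\int\varphi\,d\mu-\int\varphi\,d\nu \tag{3}$$

for all bounded $C^1$ functions φ with bounded gradient.

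Condition (3) includes the boundary condition, which cannot be dropped. Brown and Rosenthal use the field $b_j=\omega_j\int_{-\infty}^{x_j}(g-f)$, integrated in the $j$th coordinate, with nonnegative weights summing to one. This field has the right divergence. On a cube, however, it satisfies (3) only if $g-f$ integrates to zero along almost every line in each direction with $\omega_j>0$. For instance, with $d=2$ and $\omega=(0,1)$, the flow cannot change the first marginal. We therefore read (2) with (3) as an additional hypothesis.

On a cube, one-dimensional integrals still give an unbiased estimate of a flux, which is all our schemes need. The following is a randomized form of a classical coordinatewise construction [Moser, 1965, Heng et al., 2021].

**Proposition 1.** *Let $u$ be bounded and Borel on $Q=[0,1]^d$, and let $U$ be uniform on $Q$. Set $B=0$ outside $Q$, and for $x\in Q$ set*

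$$B_j(x,U)=x_j\int_0^1u(x_{<j},s,U_{>j})\,ds-\int_0^{x_j}u(x_{<j},s,U_{>j})\,ds .$$

*Then $\|B\|\le\sqrt d\,(\sup u-\inf u)/4$. Let $f,g$ be bounded probability densities on $Q$. If $u=f-g$, then $\mathbb EB$ is a flux from $g\lambda$ to $f\lambda$. If $u=Zf$ with $Z>0$, then $\mathbb EB/Z$ is a flux from the uniform distribution on $Q$ to $f\lambda$.*

*Proof.* The coordinate $B_j$ is $x_j(1-x_j)$ times a difference of two averages of $u$, which gives the bound. Let $u_j(x_1,\dots,x_j)$ be the integral of $u$ over the remaining coordinates. Then $\mathbb EB_j$ is Lipschitz in $x_j$, vanishes at $x_j=0$ and $x_j=1$, and has $j$th partial derivative $u_{j-1}-u_j$. Integrating by parts and summing over $j$ gives $\int\mathbb EB\cdot\nabla\varphi=\int_Q\varphi\,(u-\int_Qu)$. □

We now define the step. Fix $\sigma>0$ and $c\in[1-1/(2d),1]$, so that $c^{-d}\le2$. Let ζ be uniform on $\mathbb B$ and put $S_\zeta x=cx+\sigma\zeta$. Define the Markov transition density

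$$k(x,y)=\frac{d+1}{\sigma^d\lambda(\mathbb B)}\Big(1-\frac{\|y-cx\|}{\sigma}\Big)_+ .$$

For bounded Borel φ, the function $k\varphi$ is a dilation of the convolution of φ with a compactly supported Lipschitz function. It is therefore $C^1$, and

$$k\varphi(x)=(d+1)\,\mathbb E\big[(1-\|\zeta\|)\varphi(S_\zeta x)\big],\qquad \nabla k\varphi(x)=\frac{c(d+1)}{\sigma}\,\mathbb E\Big[\frac{\zeta}{\|\zeta\|}\varphi(S_\zeta x)\Big]. \tag{4}$$

Let $U$ be a random seed independent of ζ, and let $A(x,U)\in\mathbb R$ and $B(x,U)\in\mathbb R^d$ be jointly measurable. They need not depend on $U$. An *envelope* for $(A,B)$ is an integrable function $H\ge0$ such that, for all values of $U$,

$$H(x)\ge6(d+1)\Big(|A(y,U)|+\frac{\|B(y,U)\|}{\sigma}\Big)\quad\text{whenever }y=x\text{ or }\|x-cy\|\le\sigma. \tag{5}$$

Define the weight

$$w(x,\zeta,U)=(d+1)\Big[(1-\|\zeta\|)A(x,U)+\frac c\sigma\,B(x,U)\cdot\frac{\zeta}{\|\zeta\|}\Big],$$

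with positive and negative parts $w_+$ and $w_-$. The *upwind step* from $x$ draws fresh copies of ζ and $U$, and performs one of the following operations, each with probability $1/3$.

1. Move to $S_\zeta x$ with probability $3w_+(x,\zeta,U)/H(x)$, and otherwise stay at $x$.
2. Move to $y=S_\zeta^{-1}x$ with probability $3c^{-d}w_-(y,\zeta,U)/H(x)$, and otherwise stay at $x$.
3. Stay at $x$.

By (5) these are probabilities, with the convention $0/0=0$. If $c=1$ and $A,B$ are constant near $x$, the mean displacement is $B/H(x)$. For $B=\hat b$ and $H=n((1-t)g+t\hat f)$, this is the Euler increment $\hat v_t(x)/n$.

**Lemma 2.** *Let $\bar P$ be the kernel of the upwind step. For every bounded Borel φ,*

$$\int H\,(\bar P\varphi-\varphi)=\int\big[\mathbb EB\cdot\nabla k\varphi+\mathbb EA\,(k\varphi-\varphi)\big].$$

*Proof.* All integrals converge absolutely by (5). The left side equals

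$$\mathbb E\int w_+(x,\zeta,U)\,[\varphi(S_\zeta x)-\varphi(x)]\,dx+\mathbb E\int c^{-d}w_-(S_\zeta^{-1}x,\zeta,U)\,[\varphi(S_\zeta^{-1}x)-\varphi(x)]\,dx .$$

Substitute $x=S_\zeta y$ in the second integral. The Jacobian cancels $c^{-d}$, and the sum becomes

$$\mathbb E\int w(x,\zeta,U)\,[\varphi(S_\zeta x)-\varphi(x)]\,dx .$$

By (4), $\mathbb E[w\,\varphi(S_\zeta x)]=\mathbb EA\,k\varphi(x)+\mathbb EB\cdot\nabla k\varphi(x)$. Taking $\varphi=1$ in this formula gives $\mathbb Ew=\mathbb EA$, which completes the proof. □

Let $b$ be a flux from ν to μ, and let $\hat f,\hat b$ be integrable approximations of $f,b$. We measure their error by

$$\delta_s=\|\hat f-f\|_s+\frac{d+1}{\sigma}\|\hat b-b\|_s,\qquad s\in\{1,\infty\}. \tag{6}$$

The error enters the proofs through the residual

$$r(y)=\int\big[(\hat b-b)(x)\cdot\nabla_xk(x,y)-(\hat f-f)(x)\,k(x,y)\big]\,dx .$$

The integrals of $k$ and $\|\nabla_xk\|$ with respect to $y$ are $1$ and $c(d+1)/\sigma$. Their integrals with respect to $x$ are $c^{-d}$ times as large. Hence

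$$\|r\|_1\le\delta_1,\qquad\|r\|_\infty\le2\delta_\infty. \tag{7}$$

Applying (3) to $k\varphi$ gives

$$\int\big[\hat b\cdot\nabla k\varphi-\hat f\,k\varphi\big]=\int r\varphi-\int k\varphi\,d\nu. \tag{8}$$

## 3 Monte Carlo with upwind discretizations of the inexact flow

Let $K$ be a compact convex set of diameter $D$ that contains a ball of radius $R>0$. Translate $K$ so that this ball is centered at the origin, and take

$$c=1-\frac1{2d},\qquad\sigma=\frac R{2d}. \tag{9}$$

Then $S_\zeta x=cx+(1-c)R\zeta$ lies in $K$ whenever $x$ does. If $A$ and $B$ vanish outside $K$, the upwind step therefore never leaves $K$, and (5) imposes no condition at points $x\notin K$.

Let $\hat f$ approximate $f$, let $B$ be a possibly random estimate of $b$ with mean $\hat b$, and put

$$\hat\rho_j=(1-j/n)\,g+(j/n)\,\hat f .$$

Draw $X_0\sim\nu$. For $0\le j<n$, obtain $X_{j+1}$ from $X_j$ by an upwind step with this $B$, with $A=g-\hat f$ and with $H=n\hat\rho_j$. Let $\hat\mu_j$ be the law of $X_j$.

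**Theorem 3.** *Let $K,c,\sigma$ be as above. Assume that $f,g,\hat f$ are Borel, vanish outside $K$ and take values in $[m,M]$ on $K$, where $m>0$. Let $b$ be a flux from $\nu=g\lambda$ to $\mu=f\lambda$. Assume that $b$ and $B$ vanish outside $K$ and that $\|B\|\le\Gamma$. Then for every integer*

$$n\ge n_0:=\frac{6(d+1)}m\Big(M+\frac{2d\,\Gamma}R\Big)$$

*and every $p\in[1,\infty]$,*

$$\mathrm{TV}(\hat\mu_n,\mu)\le\delta_1,\qquad\mathcal W_p(\hat\mu_n,\mu)\le\frac{6DM}{m^2}\,\delta_\infty .$$

*If $\hat f=f$ and $\mathbb EB=b$, then $\hat\mu_j=(1-j/n)\nu+(j/n)\mu$ for all $0\le j\le n$.*

Compared with (2), there is no term in $n$ and no smoothness assumption. Only the bias of $B$ contributes to the error, so Proposition 1 yields exact samples on a cube from one-dimensional integrals. The errors (6) measure $\hat b$ and $\hat f$ separately, whereas (2) measures the velocity. Corollary 6 gives a bound in terms of the velocity alone.

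To pass from densities to Wasserstein distances we use a standard comparison with negative Sobolev norms; see Peyre [2018] for $p=2$.

**Lemma 4.** *Let $q,f$ be probability densities on $K$ with $f\ge m$. For $2\le p<\infty$,*

$$\mathcal W_p(q,f)\le pD\,m^{1/p-1}\|q-f\|_p .$$

*If also $q\ge m/2$ on $K$, then $\mathcal W_\infty(q,f)\le D\|q-f\|_\infty/m$.*

*Proof.* All norms are over $K$. Acosta and Durán [2004] prove that $\|\psi-\bar\psi\|_1\le(D/2)\|\nabla\psi\|_1$ for $W^{1,1}$ functions on a convex domain of diameter $D$, where $\bar\psi$ is the mean. The same bound holds with a median in place of the mean, since a median minimizes the $L^1$ distance to constants.

Let $p\in[2,\infty]$, and let $s\in[1,2]$ be its conjugate exponent. For $\varphi\in C^1$ with median zero, take $\psi=|\varphi|^s\operatorname{sgn}\varphi$. Hölder's inequality then gives $\|\varphi\|_s\le(sD/2)\|\nabla\varphi\|_s$. Since $q-f$ has integral zero, every $\varphi\in C^1$ satisfies

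$$\Big|\int\varphi\,(q-f)\Big|\le\frac{sD}2\|q-f\|_p\|\nabla\varphi\|_s .$$

By the Hahn–Banach theorem there is a field $J$ on $K$ with $\int J\cdot\nabla\varphi=\int\varphi(q-f)$ and $\|J\|_p\le(sD/2)\|q-f\|_p$.

Thus $q_t=(1-t)f+tq$ solves the continuity equation with velocity $J/q_t$. By [Ambrosio et al., 2008, Theorem 8.3.1], for every $1<a<\infty$,

$$\mathcal W_a(q,f)\le\int_0^1\|J/q_t\|_{L^a(q_t)}\,dt .$$

For the first claim take $a=p$ and use $q_t\ge(1-t)m$. For the second take $p=\infty$, use $q_t\ge m/2$ and let $a\to\infty$. □

*Proof of Theorem 3.* On $K$ we have $n\hat\rho_j\ge n_0m$ and $|A|\le M$, so (5) holds. Let $P_j$ be the kernel from $X_j$ to $X_{j+1}$. Lemma 2 and (8) give

$$n\int\hat\rho_j\,(P_j\varphi-\varphi)=\int(\hat f-g+r)\,\varphi .$$

Equivalently,

$$\hat\rho_jP_j=\hat\rho_{j+1}+r/n. \tag{10}$$

If $\hat f=f$ and $\hat b=b$, then $r=0$, and the last assertion follows by induction.

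In general, let $q$ be the density of $\hat\mu_n$. Iterating (10) gives

$$q=\hat f+\frac1n\sum_{j=0}^{n-1}rP_{j+1}\cdots P_{n-1}.$$

Markov kernels do not increase the total variation of a signed measure. Hence $\|q-f\|_1\le\|\hat f-f\|_1+\|r\|_1\le2\delta_1$, which is the first bound.

For the second bound put $\varepsilon=\delta_\infty/m$. If $\varepsilon>1/6$, it follows from $\mathcal W_p\le D$, so assume $\varepsilon\le1/6$. The residual vanishes outside $K$, and (7) gives $|r|\le2\varepsilon\hat\rho_{j+1}$. Since $P_j$ preserves order, (10) yields by induction

$$(1-2\varepsilon/n)^n\hat f\le q\le(1+2\varepsilon/n)^n\hat f .$$

Also $|\hat f-f|\le\varepsilon f$. Therefore, almost everywhere,

$$(1-3\varepsilon)f\le q\le e^{3\varepsilon}f\le(1+4\varepsilon)f .$$

In particular $q\ge m/2$ on $K$ and $\|q-f\|_\infty\le4\varepsilon M$. Lemma 4 gives $\mathcal W_p\le\mathcal W_\infty\le4DM\varepsilon/m$. □

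### 3.1 Stopped discretizations without the normalizing constant

We now remove the interpolating densities from the scheme, and with them the denominator in (1). Let $\sigma>0$ and $c\in[1-1/(2d),1]$ be arbitrary again. On the whole space one can take $c=1$.

Let $F(x,U)\ge0$ and $B(x,U)$ be estimates of $Zf(x)$ and $Zb(x)$, where $Z>0$ is unknown. Let $H$ be an envelope for $(-F,B)$. Draw $\xi\sim\nu$ and then $X_0\sim k(\xi,\cdot)$. Perform upwind steps with $A=-F$, replacing the third operation by the following one.

> 3′. Stop at $x$ with probability $3F(x,U)/H(x)$, and otherwise stay at $x$ and continue.

Let $N$ be the number of iterations up to and including the stopping one, and let $\tilde\mu_n$ be the law of $X_{\min(N,n)}$. The scheme uses neither $Z$ nor a density for ν.

**Theorem 5.** *Let $\mu=f\lambda$ and ν be Borel probability measures on $\mathbb R^d$, let $b$ be a flux from ν to μ, and let $H$ be an envelope for $(-F,B)$, where $F\ge0$. For any $Z>0$, put*

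$$\hat f=\mathbb EF/Z,\qquad\hat b=\mathbb EB/Z,\qquad\Lambda=\frac1Z\int H,$$

*and define $\delta_1$ by (6). Then for every $n\ge1$,*

$$\mathrm{TV}(\tilde\mu_n,\mu)\le3\delta_1+\Lambda/n .$$

*If $\mathbb EF=Zf$ and $\mathbb EB=Zb$, then $\mathbb EN\le\Lambda$ and $X_N$ has law exactly μ.*

The density may vanish, be discontinuous or have disconnected support. Proposition 1, applied to $u=Zf$ on an enclosing cube, supplies $B$ with the same unknown constant as $F$. Consequently, any compactly supported unnormalized density with a known upper bound can be sampled exactly by this scheme from its values and one-dimensional integrals.

*Proof of Theorem 5.* Dividing $F,B,H$ by $Z$ does not change the scheme, so assume $Z=1$. An iteration at $x$ stops with probability $s(x)=\hat f(x)/H(x)$. The sub-Markov kernel of an iteration that does not stop is given by $P\varphi=\bar P\varphi-s\varphi$.

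Let γ be the density of $X_0$. By Lemma 2 and (8),

$$\int H\,P\varphi=\int H\varphi-\int\hat f\varphi+\int\big[\hat b\cdot\nabla k\varphi-\hat f(k\varphi-\varphi)\big]=\int(H-\gamma+r)\,\varphi .$$

Thus

$$HP=H-\gamma+r. \tag{11}$$

Apply $P^j$ and sum over $j<n$ to obtain

$$\sum_{j<n}\gamma P^j=H-HP^n+\sum_{j<n}rP^j\le H+\sum_{j<n}r_+P^j. \tag{12}$$

The mass of $\gamma P^j$ is $\mathbb P(N>j)$. Integrating (12) and using (7) gives

$$n\,\mathbb P(N>n)\le\sum_{j<n}\mathbb P(N>j)\le\Lambda+n\delta_1. \tag{13}$$

The measure $\mathbb P(X_N\in\cdot\,,\,N\le n)$ has density $s\sum_{j<n}\gamma P^j$. By (12) and $sH=\hat f$, this density is at most

$$\hat f+s\sum_{j<n}r_+P^j. \tag{14}$$

Since $s=1-P1$, the integral of the second term telescopes and is at most $\|r_+\|_1\le\delta_1$. So $\tilde\mu_n$ is bounded above by μ plus a nonnegative measure of mass at most

$$\|\hat f-f\|_1+\delta_1+\mathbb P(N>n)\le3\delta_1+\Lambda/n .$$

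This proves the total variation bound.

In the unbiased case $r=0$ and $\delta_1=0$. Then (13) gives $\mathbb EN\le\Lambda$, so $N$ is almost surely finite. By (14), the law of $X_N$ is bounded above by μ. Both are probability measures, so they are equal. □

On a convex body, the truncation error decays exponentially and the Wasserstein error is linear in the error of the velocity.

**Corollary 6.** *Let $K$ be as in Theorem 3, with $c,\sigma$ given by (9). Let ν and $\mu=f\lambda$ be probability measures on $K$, with $0<m\le f\le M$ on $K$, and let $b$ be a flux from ν to μ. Assume that $f,b,B$ vanish outside $K$, that $F=Zf$, and that $H=h\mathbf 1_K$ is an envelope for $(-F,B)$. Put*

$$\theta=\frac{Zm}h,\qquad\delta=\operatorname*{ess\,sup}_K\Big\|\frac{\mathbb EB}F-\frac bf\Big\| .$$

*Then for $2\le p<\infty$ and $n\ge1$,*

$$\mathcal W_p(\tilde\mu_n,\mu)\le16p^2d(d+1)\,\frac DR\Big(\frac Mm\Big)^2\delta+De^{-\theta n/p}.$$

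*If $\|B\|\le Z\Gamma$, then $h=Zmn_0$ is admissible and gives $\theta=1/n_0$.*

For $p<2$, use $\mathcal W_p\le\mathcal W_2$. Suppose that, as in the example of Brown and Rosenthal, $\hat f$ differs from $f$ by an estimated normalizing constant. Taking $F=\hat f$ and $B=\hat b$ gives $\delta=\|\hat v_1-v_1\|_\infty$. The corollary thus needs their uniform velocity hypothesis only at time $t=1$.

*Proof.* Assume $Z=1$. Each iteration stops with probability at least θ. If $q$ is the density of $X_N$, coupling $X_N$ with $X_{\min(N,n)}$ gives $\mathcal W_p(\tilde\mu_n,q)\le De^{-\theta n/p}$.

Put $\varepsilon=\delta_\infty/m$. Since $\hat f=f$ and $\|\hat b-b\|_\infty\le M\delta$, we have $\varepsilon\le2d(d+1)M\delta/(Rm)$. It suffices to prove

$$\mathcal W_p(q,f)\le8p^2D(M/m)\,\varepsilon. \tag{15}$$

If $\varepsilon>1/(4p)$, this follows from $\mathcal W_p\le D$. Assume $\varepsilon\le1/(4p)$.

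Consider the positive operator $u\mapsto uP$ on signed densities on $K$. Its $L^1$ norm is at most $1-\theta$. By (7) and (11), its $L^\infty$ norm is at most $1+2\varepsilon\theta$. By Riesz–Thorin interpolation, its $L^p$ norm is at most

$$\exp(-\theta/p+2\varepsilon\theta)\le e^{-\theta/(2p)}.$$

Hence $u=\sum_{j\ge0}rP^j$ converges in $L^p$, and

$$\|u\|_p\le\frac{4p}\theta\cdot2\varepsilon m\,\lambda(K)^{1/p}=8p\,\varepsilon h\,\lambda(K)^{1/p}.$$

Let $n\to\infty$ in the equality in (12) and multiply by $s=f/h$. This gives $q=f+fu/h$, so $\|q-f\|_p\le8p\varepsilon M\lambda(K)^{1/p}$. Now (15) follows from Lemma 4 and $m\lambda(K)\le1$. □

## 4 Examples and lower bounds

### 4.1 Mixtures with separated modes

Let $g>0$ be a density on $\mathbb R^d$ whose logarithm is $L$-Lipschitz. Let $f(x)=\int g(x-z)\,\pi(dz)$, where the probability measure π has a finite first moment. By the fundamental theorem of calculus,

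$$b(x)=\int\!\!\int_0^1z\,g(x-tz)\,dt\,\pi(dz)$$

is a flux. With $c=1$ and $\sigma=1/L$, an envelope for $(-f,b)$ is

$$H(x)=6e(d+1)\Big[f(x)+L\int\!\!\int_0^1\|z\|\,g(x-tz)\,dt\,\pi(dz)\Big].$$

Theorem 5 gives an exact sample with

$$\mathbb EN\le6e(d+1)\Big(1+L\int\|z\|\,\pi(dz)\Big).$$

For example, let $g\propto e^{-L\|x\|}$ and let π be uniform on $\{z,-z\}$. The cost is linear in $L\|z\|$, whereas $\sup f/g\ge e^{L\|z\|}/2$. This mixture can of course be sampled directly. The example shows that Λ can reflect the distance travelled by the mass rather than the ratio of the densities.

### 4.2 The Euler scheme needs an exponential constant

The next example uses the field of Brown and Rosenthal in a case where it satisfies (3).

**Proposition 7.** *There are absolute constants $\kappa,C_0>0$ with the following property. Let $K=[-2,2]^2$ and let $g=1/16$ on $K$. For all sufficiently large $L$ there are a smooth density $f$ on $K$, a number $\delta\in(0,1)$ and a bounded Borel field $\hat b$ such that:*

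1. *$1/32\le f\le3/32$ and $\|\nabla f\|\le C_0L$ on $K$.*
2. *The field $b_j=\frac12\int_{-\infty}^{x_j}(g-f)$ is a flux, both $b$ and $\hat b$ vanish outside $K$, and $\|b\|,\|\hat b\|\le C_0$.*
3. *With $\hat f=f$, we have $\|\hat v_t-v_t\|\le\delta$ on $[0,1]\times K$.*
4. *For all sufficiently large $n$ and all $2<p<\infty$, the law $\mu_n^{E}$ after $n$ Euler steps satisfies*

$$\mathcal W_p(\mu_n^E,\mu)\ge\kappa L^{-2}e^{\kappa(1-2/p)L}\,(\delta+1/n).$$

On the same inputs, Theorem 3 gives $\mathcal W_\infty(\hat\mu_n,\mu)\le C\delta$ for $n\ge n_0$, with $C$ and $n_0$ independent of $L$.

*Proof.* Let χ be smooth, equal to one on $[-1,1]$ and supported in $[-3/2,3/2]$. Put $\phi(s)=s^2\chi(s)$ and

$$\Phi(x)=\frac\alpha L\big[\phi(Lx_1)\chi(x_2)+\chi(x_1)\phi(Lx_2)\big],\qquad f=g-\partial_1\partial_2\Phi .$$

For $L\ge1$, both $\nabla\Phi$ and $\partial_1\partial_2\Phi$ are $O(\alpha)$. Fix $\alpha\in(0,1/4)$ so small that $|\partial_1\partial_2\Phi|\le1/32$. Then the first assertion holds. The field $b=\frac12(\partial_2\Phi,\partial_1\Phi)$ is smooth, uniformly bounded and supported in $[-3/2,3/2]^2$, so it is a flux.

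Use the orthonormal coordinates $y=(x_1+x_2)/\sqrt2$ and $z=(x_1-x_2)/\sqrt2$, and write $Q_a=\{|y|,|z|\le a\}$. Put $\ell=16\alpha L$ and assume $\ell\ge1$. On $Q_{1/(2L)}$ we have $\Phi=\alpha L\|x\|^2$. There $f=g$, and $v_t=(\ell y,-\ell z)$ in the new coordinates. Define

$$\delta=4\alpha e^{-2\ell},\qquad\hat b=b+\frac\delta{16}\operatorname{sgn}(y)\,\mathbf 1_{Q_{1/(2L)}}\,e_y,$$

where $\operatorname{sgn}0=1$ and $e_y$ is the unit vector in the $y$ direction. The second and third assertions follow.

Take $n$ so large that each Euler step has length below $1/(4L)$ and

$$n>\ell,\qquad1/n\le\delta,\qquad(1+\ell/n)^n-1>e^\ell/2,\qquad(1-\ell/n)^n>e^{-\ell}/2 .$$

The iterates $(y_j,z_j)$ then remain in $K$. We claim that no trajectory ends in $Q_a$, where $a=e^{-\ell}/(8L)$.

Suppose that one does. Whenever iterate $j+1$ lies in $Q_{1/(4L)}$, iterate $j$ lies in $Q_{1/(2L)}$, and so

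$$|y_{j+1}|=(1+\ell/n)|y_j|+\delta/n,\qquad z_{j+1}=(1-\ell/n)z_j .$$

Backward induction gives $|y_j|\le a$ and $|z_j|\le a(1-\ell/n)^{j-n}\le1/(4L)$ for every $j$. The recursion therefore holds along the whole trajectory. It follows that

$$|y_n|\ge\frac\delta\ell\big[(1+\ell/n)^n-1\big]>a,$$

which is a contradiction.

Since $\mu(Q_{a/2})=a^2/16$, every coupling moves that much mass by at least $a/2$. Hence $\mathcal W_p(\mu_n^E,\mu)\ge(a/2)(a^2/16)^{1/p}$. Dividing by $\delta+1/n\le8\alpha e^{-2\ell}$ proves the last assertion. □

### 4.3 The cost of the stopped scheme is nearly optimal

Consider any randomized algorithm that knows ν, evaluates $(f,b,H)$ exactly at no more than $n$ adaptively chosen points, and outputs a point of $\mathbb R^d$. The proof below is a hidden-path argument of the kind familiar from query lower bounds in optimization.

**Proposition 8.** *Let $n\ge1$, $\alpha\in[1/n,1]$ and $d\ge1+\log_{4/3}(4n(n+1))$. Take $c=1$ and $\sigma=1/(16d)$. There are a measure ν and a finite family of triples $(f,b,H)$ with the following properties. In each triple, $b$ is a flux from ν to $f\lambda$, and $H$ is an envelope for $(-f,b)$ with*

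$$\int H\le\Lambda_0:=C_1d^{5/2}\alpha n,$$

*where $C_1$ is an absolute constant. Every algorithm as above has total variation error at least $\alpha/2=\Lambda_0/(2C_1d^{5/2}n)$ on some triple.*

*Proof.* Let $T=n+2$ and $a_0=0$. For $1\le j\le T$ let $a_j=(j,z_j)$, where the $z_j$ are independent and uniform on $\{0,1\}^{d-1}$. Write $a_j(t)=(1-t)a_j+ta_{j+1}$. Let $g=2^d\mathbf 1_{[-1/4,1/4]^d}$ and $\nu=g\lambda$, and let $G=2^d\mathbf 1_{[-1/4-\sigma,1/4+\sigma]^d}$. Define

$$f(x)=(1-\alpha)g(x)+\alpha g(x-a_T),\qquad b(x)=\alpha\sum_{j<T}(a_{j+1}-a_j)\int_0^1g(x-a_j(t))\,dt,$$

$$H(x)=6(d+1)\Big[G(x)+\alpha G(x-a_T)+\frac{\alpha\sqrt d}\sigma\sum_{j<T}\int_0^1G(x-a_j(t))\,dt\Big].$$

Condition (3) follows by telescoping. Condition (5) holds because $\|a_{j+1}-a_j\|\le\sqrt d$ and $g(y)\le G(x)$ whenever $\|x-y\|\le\sigma$. The bound on $\int H$ follows from $\int G=(1+4\sigma)^d\le e^{1/4}$ and $\alpha n\ge1$.

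Let *tube $j$* be the set of points at sup-norm distance less than $1/2$ from the segment $[a_j,a_{j+1}]$. The $j$th terms of the two sums vanish outside tube $j$. We assign the terms centered at $a_T$ to tube $T-1$, outside which they vanish.

The first coordinate of a fixed point $x$ allows it to lie in at most two specified tubes. For $j\ge1$, it lies in tube $j$ with probability at most $(3/4)^{d-1}$. Indeed, in each of the last $d-1$ coordinates, one of the values $0,1$ is at distance at least $1/2$ from that coordinate of $x$. Both $z_j$ and $z_{j+1}$ take this value with probability $1/4$, independently across coordinates.

We may assume that the algorithm makes exactly $n$ queries, and we regard its output as point number $n+1$. Consider a modified run in which query $i$ is answered after deleting all terms assigned to tubes $j\ge i$. In this run, point $i$ depends only on the algorithm's randomness and on $z_1,\dots,z_{i-1}$. It is therefore independent of the tubes $j\ge i$. The probability that, for some $i\le n+1$, point $i$ lies in a tube $j\ge i$ is at most

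$$2(n+1)(3/4)^{d-1}\le\frac1{2n}\le\frac\alpha2 .$$

Outside this event, the modified and true runs coincide, and the output misses tube $n+1=T-1$. For some choice of the $z_j$, the output thus lies in that tube with probability at most $\alpha/2$. The target gives the tube mass at least α. □

## 5 Conclusion

For bounded data on a convex body with densities bounded below, a random upwind step reproduces the marginals of the Dacorogna–Moser flow exactly in a fixed number of iterations. Errors in the data are amplified only polynomially, which is impossible for the Euler scheme when $p>2$. Stopping at a random time also removes the lower bound on the densities, and it removes the normalizing constant whenever the flux is available on the same scale as the density.

Several questions remain. Both schemes need an envelope in advance, and finding a flux with a small envelope is the main practical obstacle in high dimensions. For general supports we prove stability in total variation, while our Wasserstein bounds that are linear in δ use convexity. We do not know whether the Euler constant must also be exponential for $p\le2$, or whether the factor $d^{5/2}$ between Theorem 5 and Proposition 8 can be removed. We have not tested the schemes numerically.
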